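# Vanishing Reward Ambiguity: Sharp Wasserstein Rates from a Single Optimal Expert in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In inverse reinforcement learning (IRL), one optimal policy is consistent with a large set of rewards. Identification results therefore rely on a regularized expert, several environments, or a parametric reward. This paper shows that, in Wasserstein distance, the ambiguity can vanish without any of these. Consider a noise-dominated gridworld with $N$ states in $D\ge2$ dimensions, and randomly perturb the actions at an arbitrarily small fixed fraction of its states. Then all normalized bounded state rewards that explain one deterministic policy lie within $O(N^{-1/(D+1)})$ of each other. No smoothness is assumed, and the ambiguity in total variation stays of order one. For $D\ge3$ we find the minimax rate from $n$ trajectories up to constants. In the plane the error is $N^{-1/3}+e^{-\Theta(\sqrt n)}$. Every feasible reward, including every centroid, transfers to unseen gridworlds of the same kind at these rates. We also find the sharp cost of corrupted demonstrations, and show that in steerable gridworlds the ambiguity vanishes exactly when the influence of a single action does.

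## 1 Introduction

IRL tries to recover the reward that an expert optimizes, usually in order to reuse it under new dynamics. The obstacle has been known since Ng and Russell [1]. An optimal policy imposes only finitely many inequalities on the reward, and rewards that satisfy all of them can prescribe very different behavior elsewhere [2].

Most responses change the problem. For entropy-regularized experts, action probabilities reveal value differences. This yields identifiability under structural conditions [3, 4], transfer guarantees [5] and fast rates [6]. For exactly optimal experts, Amin and Singh [7] identify a state reward using logarithmically many environments chosen adaptively by the learner. Another line of work estimates the whole feasible set [8], which in a strong norm needs a number of expert samples proportional to the number of states [9]. Lazzati and Metelli [10] compute a centroid of the feasible state-action rewards. For an optimal expert it reduces, on visited states, to the indicator of the expert's action.

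Baheri [11] proposed measuring the feasible set by optimal transport (OT) and summarizing it by a Wasserstein centroid. That paper asserts that inferred rewards converge, that they are stable under noise, and that ambiguity grows with the number of state-action pairs. Its arguments are informal, and two of them replace the Wasserstein distance by an $L^p$ distance. Later work uses Wasserstein barycenters to fuse rewards, assuming that each is already accurate in $\ell^1$ [12]. A recent survey cautions that whether this geometry captures control-relevant ambiguity depends on the embedding and the ground metric [13].

This paper answers these questions for controlled random walks. The main finding is that **one deterministic expert in one generic environment determines an arbitrary bounded state reward, up to a vanishing Wasserstein error, and that this error governs transfer**. To our knowledge, no earlier identification theorem for finite Markov decision processes (MDPs) dispenses with regularization, additional environments and reward regularity together.

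Several ingredients have precedents. Recovering a vector from random sign constraints underlies binary choice models [14] and one-bit sensing [15, 16]. Here the unknown is a function, and it depends on those same constraints through the Bellman equation. OT stability is known for some inverse source problems [17]. The exponent $1/(D-2)$ also occurs for occupation measures of diffusions [18, 19].

## 2 Preliminaries

Let $D\ge2$, let $L$ be a power of two, and put $h=1/L$ and $N=L^D$. We work on the discrete torus $\mathbb T=(h\mathbb Z/\mathbb Z)^D$ with its $\ell^1$ metric. Write $\langle f,f'\rangle=N^{-1}\sum_s f(s)f'(s)$, and let $\|\cdot\|_p$ be the norms for the uniform probability measure. For vectors, $|\cdot|$ is the maximum norm and $|\cdot|_1$ is the $\ell^1$ norm. The discrete gradient and Laplacian are
$$\nabla_if(s)=\frac{f(s+he_i)-f(s)}h,\qquad \Delta=-\sum_i\nabla_i^*\nabla_i .$$

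A nonnegative, nonzero reward $r$ defines a probability density $\Phi(r)=r/\langle1,r\rangle$. This normalization, also used in [12], does not change optimal policies. By Kantorovich–Rubinstein duality [20], the 1-Wasserstein distance between densities is
$$W(r,r')=\max\{\langle F,r-r'\rangle:\ |\nabla F|\le1\}.\tag{1}$$

## 3 Problem Formulation

**Environments.** The states are the points of $\mathbb T$ and an absorbing failure state $\dagger$ with reward zero. The action set is $\mathcal A=\{1,\dots,A\}$ with $A\ge2$. An *environment* assigns to each state-action pair a safety level and a drift,
$$\theta(s,a)=(k,b)\in\Theta:=[-1,1]\times[-1,1]^D .$$
Fix a *control strength* $\sigma\in[h,1]$ and put $\tau=\sigma h/(4D)$. The transition probabilities are
$$P(s+he_i\mid s,a)=\frac{1+\sigma b_i}{4D},\qquad P(s-he_i\mid s,a)=\frac1{4D},\qquad P(\dagger\mid s,a)=\tau(1-k).$$
With the remaining probability the agent stays at $s$. The discount factor is $\gamma=1/(1+\tau)$, so the horizon is comparable to the time needed to cross the grid. The *diffusive* case $\sigma=h$ is the usual scaling for discretizing a controlled diffusion. When $\sigma$ is of order one, each action changes the next step substantially.

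Multiply returns by $1-\gamma$ and put $\nu=h/\sigma$. The Bellman equation for a state reward $r$ then reads
$$(2-\nu\Delta)V=r+\max_a\ \theta(s,a)\cdot(V,\nabla V).\tag{2}$$
The optimal actions at $s$ are the maximizers of $\theta(s,a)\cdot(1,g(s))$, where $g=\nabla V/V$.

**Generic environments.** In the spirit of smoothed analysis [21], start from an arbitrary environment with values in $\frac12\Theta$ and fix $\kappa\in(0,1]$. Independently at each state, with probability $\kappa$, redraw $\theta(s,1)$ and $\theta(s,2)$ independently and uniformly from $\Theta$. We call the result *generic*. "With high probability" means with probability at least $1-\exp(-N^{1/3})$ over this draw. The learner knows the environment.

**Rewards and demonstrations.** Fix $B\ge4$ and let
$$\mathcal R_B=\{r:\mathbb T\to[0,B]\ :\ \langle1,r\rangle=1\}.$$
The expert follows the policy $\pi_r$ that takes the optimal action of lowest index. We observe $n$ independent state-action trajectories. Each starts at a uniform state and ends at failure, or with probability $1-\gamma$ after each step. The case $n=\infty$ means that the whole policy is observed. The feasible set is
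$$\mathcal F_n(r)=\{r'\in\mathcal R_B:\ \text{every demonstrated action is optimal for } r'\}.$$

Following [11], there are two aims.

**1. Quantification.** Determine the Wasserstein diameter of $\mathcal F_n(r)$.

**2. Centroid performance.** A centroid minimizes over $\mathcal F_n(r)$ the sum of Wasserstein distances to a given family of feasible rewards. We judge it by its *transfer regret*
$$\operatorname{Reg}(r,r')=\sup\ \langle1,\ V^*_r-V^{\pi'}_r\rangle .$$
The supremum is over all diffusive environments on $\mathbb T$, with any finite action set, and all policies $\pi'$ that are optimal there for $r'$. Both value functions are computed in that environment.

Positive constants $c,C$ depend only on $D,A,B,\kappa$ and may change from line to line. We assume that $L$ exceeds such a constant.

## 4 Theoretical Results

All proofs are in the supplementary material. For $D\ge3$, set
$$\delta_n^+=\delta_n^-=n^{-\frac1{D-2}}+\big(nN^{2/D}\big)^{-\frac1{D+1}}+N^{-\frac1{D+1}} .$$
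For $D=2$, set $\delta_n^+=e^{-c\sqrt n}+N^{-1/3}$ and $\delta_n^-=e^{-C\sqrt n}+N^{-1/3}$.

**Theorem 1: Sharp Convergence of the Feasible Set.** Let $\sigma=h$.

1. With high probability, a generic environment satisfies
$$\mathbb E\,\operatorname{diam}_W\mathcal F_n(r)\le C\delta_n^+$$
simultaneously for all $r\in\mathcal R_B$ and all $1\le n\le\infty$. The expectation is over the trajectories.
2. In every environment, every density estimator $\hat r$ satisfies $\sup_{r\in\mathcal R_B}\mathbb E\,W(\hat r,r)\ge c\,\delta_n^-$.

**Implications.** Any method that returns a feasible reward is minimax optimal, up to the constant in the exponent when $D=2$. No design of the environment within the class improves the rate. The worst-case error tends to zero exactly when both $n$ and $N$ tend to infinity.

Once $N\ge C\varepsilon^{-(D+1)}$, the number of trajectories needed for accuracy $\varepsilon$ is bounded independently of $N$. In the plane it is of order $\log^2(1/\varepsilon)$. For $D\ge3$, the first term of $\delta_n^+$ reflects regions that no trajectory enters. The second reflects nearly tied decisions that the trajectories miss. The third reflects the scarcity of such decisions in the MDP itself.

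**Theorem 2: Transfer of Centroids and Other Feasible Rewards.** Let $\sigma=h$.

1. For distinct $r,r'\in\mathcal R_B$, with $W=W(r,r')$,
$$cW\le\operatorname{Reg}(r,r')\le CW\log(2+1/W).$$
2. With high probability, a generic environment satisfies $\mathbb E\sup_{r'\in\mathcal F_n(r)}\operatorname{Reg}(r,r')\le C\delta_n^+$ for all $r\in\mathcal R_B$ and all $n$.
3. In the same sense, a linear program with $N$ variables and $O(N)$ constraints yields $\hat r$ with $\mathbb E[W(r,\hat r)+\operatorname{Reg}(r,\hat r)]\le C\delta_n^+$.

**Implications.** Up to a logarithm, the Wasserstein distance is the worst-case loss from planning with the wrong reward. Every centroid transfers at rate $\delta_n^+$, with no logarithmic loss. By part 1 and Theorem 1, no estimator with values in $\mathcal R_B$ beats $\delta_n^-$. The target environment need not be generic or close to the source.

**Theorem 3: Sharp Robustness to Corrupted Demonstrations.** Let $\sigma=h$. Suppose the learner sees $\pi_r$ after an adversary has changed it on at most a fraction $\eta$ of the states. With high probability over a generic environment, for every $r\in\mathcal R_B$, any $\hat r\in\mathcal R_B$ whose policy is closest to the data in Hamming distance satisfies
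$$W(r,\hat r)+\operatorname{Reg}(r,\hat r)\le C\big(\eta+N^{-1/(D+1)}\big).$$
In every environment, every estimator has worst-case Wasserstein error at least $c(\eta+N^{-1/(D+1)})$.

**Implications.** The cost of mistakes is linear in their frequency, even when the adversary knows the environment and the reward. The learner does not need to know $\eta$.

For the last theorem, call an environment *steerable* if at every state the actions $a\ge3$ include ones with each of the drifts $\pm e_i/2$. Let $\mathcal R_B^+=\{r\in\mathcal R_B:r\ge1/B\}$.

**Theorem 4: Effect of Dimensionality and Control Strength.** With high probability, a generic environment has the following properties.

1. If $\sigma=h$ and $d=(N+1)A$ is the number of state-action pairs, then
$$c\,d^{-\frac1{D+1}}\le\sup_{r\in\mathcal R_B}\operatorname{diam}_W\mathcal F_\infty(r)\le C\,d^{-\frac1{D+1}},\qquad \sup_{r\in\mathcal R_B}\operatorname{diam}_{L^1}\mathcal F_\infty(r)\ge c .$$
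2. For any given $\sigma\in[h,1]$, if the environment is steerable, then
$$c\,\sigma\le\sup_{r\in\mathcal R_B^+}\operatorname{diam}_W\big(\mathcal F_\infty(r)\cap\mathcal R_B^+\big)\le C\,\sigma^{\frac D{D+1}} .$$

**Implications.** The diameter bounds every average of pairwise distances. Under refinement of the grid, Wasserstein ambiguity therefore tends to zero with $d$, contrary to the growth asserted in [11, Theorem 4]. Ambiguity in $L^1$ persists, so the transport metric is essential. Part 2 marks the boundary of the phenomenon: worst-case ambiguity vanishes if and only if $\sigma\to0$.

## 5 Discussion

The mechanism has three parts. Transition noise makes $g$ nearly constant on small cubes, however rough the reward is. Different states in a cube offer different trade-offs between drift and safety, so the expert's choices locate $g$ there. Finally, the reward depends on one more derivative of $V$ than $g$ does, and the Lipschitz test function in (1) absorbs that derivative.

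The results assume known dynamics and bounded rewards that depend only on the state. For unrestricted state-action rewards, the indicator of the expert's action is always feasible. The proofs also use that actions affect the failure probability, since drift alone reveals only the direction of $\nabla V$. Two gaps remain. The constants in the exponent $\sqrt n$ do not match when $D=2$. The powers of $\sigma$ in Theorem 4 do not match for general $\sigma$.

## 6 Conclusion

In generic noise-dominated gridworlds, the reward ambiguity left by a single optimal expert lies at fine spatial scales. The Wasserstein distance discounts those scales in the same way that transfer does. Measured in this distance, the whole feasible set converges to the true reward at the minimax rate.

## 7 Supplementary Material

A *scale* is a number $\ell=2^{-j}\in[h,1]$. Let $\mathcal Q_\ell$ be the partition of $\mathbb T$ into $\ell^{-D}$ dyadic cubes of side $\ell$, and let $\operatorname{avg}_Q$ denote the average over these cubes.

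For a policy $\pi$, write $(k,b)=\theta(\cdot,\pi(\cdot))$ and let $P_\pi$ be its transition matrix restricted to $\mathbb T$. Define
$$\mathcal L=2-k-\nu\Delta-b\cdot\nabla,\qquad G=\mathcal L^{-1}=(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^t,\qquad \mu=G^*1 .$$
The operator $G$ preserves nonnegativity, and $\frac13\le G1\le1$ because $1\le\mathcal L1\le3$. The value function of $\pi$ is $Gr$, and its return from a uniform start is $\langle\mu,r\rangle$.

Lemmas 3 to 6 hold in each of two regimes:

- **(I)** $\sigma=h$, any environment, and rewards in $\mathcal R_B$.
- **(II)** Any $\sigma$, a steerable environment, and rewards in $\mathcal R_B^+$.

Primed quantities such as $V'$ and $g'$ refer to a second reward $r'$ in the same environment.

### Proof of Theorem 1

Let $H_t=e^{t\Delta}$, and write $H_tf(x)=\langle p_t(x-\cdot),f\rangle$.

**Lemma 1.** *Heat kernel bounds.*

(a) $\|\nabla p_t\|_1\le C(t+h^2)^{-1/2}$ and $p_t\le C(1+(t+h^2)^{-D/2})$.

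(b) If $t\ge1$, then $p_t\ge2^{-D}$. For some constant $c_0\le1$, if $t\ge h^2$ and $\operatorname{dist}(x,0)\le c_0\sqrt t$, then $p_t(x)\ge c(1+t^{-D/2})$.

(c) For every scale $\ell$ and every $y$, $\operatorname{avg}_Q\max_{x\in Q}p_t(x-y)\le C(1+\ell/\sqrt{t+h^2})^D$.

(d) If $f\ge0$, then $\|H_tf\|_\infty\le C\|H_{2t}f\|_\infty$.

**Proof.** The kernel is a product over coordinates, so for (a) to (c) it suffices to treat one dimension. There
$$p_t(x)=\sum_{-L/2<j\le L/2}e^{-t\lambda_j}e^{2\pi\mathrm ijx},\qquad 16j^2\le\lambda_j=4L^2\sin^2(\pi j/L)\le4\pi^2j^2 .$$
This gives the pointwise bound in (a), and $p_t\ge\frac12$ for $t\ge1$. It also gives $|\nabla p_t|\le C/t$, and $p_t(0)\ge ct^{-1/2}$ for $t\ge h^2$. Part (b) follows.

The law of the continuous-time simple walk on $h\mathbb Z$ is symmetric and unimodal, with largest atom at most $Ch/\sqrt{t+h^2}$. Its $\ell^1$ distance to its shift by $h$ is twice that atom. Wrapping onto the torus does not increase this distance, which proves the gradient bound in (a). For (c), the maximum of $p_t$ on an interval $I$ is at most its mean on $I$ plus $h\sum_I|\nabla p_t|$. Averaging over intervals gives $1+\ell\|\nabla p_t\|_1$.

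For (d), let $\ell$ be the largest scale with $D\ell\le c_0\sqrt t$. By (b), the mean of $f$ on any cube of side $\ell$ is at most $C\|H_{2t}f\|_\infty$. Now apply (c). If there is no such scale, then $t\le Ch^2$ and $H_{2t}f\ge e^{-4Dt/h^2}f\ge cf$. ∎

**Lemma 2.** *Resolvent bounds.* Let $\nu=1$, $R_\lambda=(\lambda-\Delta)^{-1}$ and $0\ne f\ge0$. In every environment and for every policy, with constants depending only on $D$:

(a) $\|Gf\|_\infty\le C\|R_2f\|_\infty$.

(b) For each $\varepsilon\in(0,1]$ there is $\lambda=\lambda(\varepsilon,D)\ge1$ such that $Gf\ge u^{1+\varepsilon}/(2\|u\|_\infty^\varepsilon)$, where $u=R_\lambda f$.

(c) If $\langle1,f\rangle=1$, then $Gf\ge c\|f\|_\infty^{-1/(2D)}$.

(d) $c\le\mu\le C$, and $\|\mu-H_t\mu\|_\infty\le C\sqrt t$ for $t\le1$.

**Proof.** (a) Put $u=R_2f$, $m=\|u\|_\infty$ and $w=u-u^2/(4m)$. We have $\Delta(u^2)\ge2u\Delta u+\sum_i(\nabla_iu)^2$, $|\nabla_iw|\le|\nabla_iu|$ and $-\Delta u=f-2u$. Hence
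$$\mathcal Lw\ge\frac f2-2m+\sum_i\Big(\frac{(\nabla_iu)^2}{4m}-|\nabla_iu|\Big)\ge\frac f2-(D+2)m .$$
Applying $G$ gives $Gf\le2(D+3)m$.

(b) For $x,y\ge0$ and $|\beta|\le\frac12$, minimizing over $y$ and then expanding in $\beta$ gives
$$(1+\beta)(y^{1+\varepsilon}-x^{1+\varepsilon})-(1+\varepsilon)x^\varepsilon(y-x)\ge x^{1+\varepsilon}\big[\varepsilon-\beta-\varepsilon(1+\beta)^{-1/\varepsilon}\big]\ge-C_\varepsilon\beta^2x^{1+\varepsilon}.$$
Use this with $\beta=hb_i$ for forward neighbors and $\beta=0$ for backward neighbors. We obtain
$$(\Delta+b\cdot\nabla)u^{1+\varepsilon}\ge(1+\varepsilon)u^\varepsilon\Delta u-DC_\varepsilon u^{1+\varepsilon}.$$
With $\lambda=3+DC_\varepsilon$, it follows that $\mathcal L(u^{1+\varepsilon})\le2\|u\|_\infty^\varepsilon f$. Apply $G$.

(c) Since $R_\lambda=\int_0^\infty e^{-\lambda t}H_t\,dt$, Lemma 1(b) gives $c\le R_\lambda f\le\|f\|_\infty$. Use (b) with $\varepsilon=1/(2D)$.

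(d) We have $\mu\ge0$, $\|\mu\|_1\le1$ and $-\Delta\mu=1-(2-k)\mu+\sum_i\nabla_i^*(b_i\mu)$. Since $\mu-H_t\mu=\int_0^tH_s(-\Delta\mu)\,ds$, Lemma 1(a) gives, for $t\le1$,
$$\|\mu-H_t\mu\|_\infty\le C\sqrt t\,(1+\|\mu\|_\infty),\qquad \|H_t\mu\|_\infty\le Ct^{-D/2}.$$
A small fixed $t$ yields $\mu\le C$, and the bound on $\mu-H_t\mu$ follows. By (c), $H_t\mu(y)=\langle1,Gp_t(\cdot-y)\rangle\ge ct^{1/4}$. So $\mu\ge ct^{1/4}-C\sqrt t$, which is positive for a small fixed $t$. ∎

For a cube $Q$, let $\bar Q=Q+\{0,h\}^D$ and let $o_Q=\max_{x,y\in\bar Q}|g(x)-g(y)|$.

**Lemma 3.** *Regularity of values.* We have $c\le V\le B$, $|\nabla V|\le C$ and $\nu|\Delta V|\le C$. At every scale $\ell$, $\operatorname{avg}_Qo_Q^2\le C(\ell/\nu)^2$.

**Proof.** For an optimal policy, $V=Gr\le B$. The lower bound follows from Lemma 2(c) in regime (I), and from $G1\ge\frac13$ in regime (II).

Let $X=\|\nabla V\|_\infty$. Equation (2) gives $\nu|\Delta V|\le C(1+X)$. By Lemma 1(a),
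$$\|\nabla V-H_t\nabla V\|_\infty\le\int_0^t\|\nabla H_s\Delta V\|_\infty\,ds\le C\sqrt t\,(1+X)/\nu .\tag{3}$$
Taking $t_1=c\nu^2$ with $c$ small gives $X\le1+2\|H_{t_1}\nabla V\|_\infty$. In regime (I), the last norm is at most $Ct_1^{-1/2}\|V\|_\infty\le C$.

In regime (II), steerability and (2) give $\frac12|\nabla V|\le3B-\nu\Delta V$. Put $m(t)=\|H_t|\nabla V|\|_\infty$. Apply $H_{2t}$ to this inequality, and use $H_{2t}\Delta V=-\sum_i\nabla_i^*H_t(H_t\nabla_iV)$ and Lemma 1(a),(d). This gives
$$m(t)\le Cm(2t)\le C+C\nu t^{-1/2}m(t).$$
Thus $m(2^jt_1)\le C$ for a large fixed $j$. Applying Lemma 1(d) $j$ times gives $m(t_1)\le C$. In both regimes, then, $X\le C$ and $\nu|\Delta V|\le C$.

Now take $t=\ell^2$. By (3), the oscillation of $\nabla V$ on $\bar Q$ is at most
$$C\ell/\nu+C\ell\max_{i,j}\max_{\bar Q}|H_t\nabla_i\nabla_jV| .$$
Jensen's inequality and Lemma 1(c) give $\operatorname{avg}_Q\max_{\bar Q}|H_tf|^2\le C\|f\|_2^2$ for every $f$. Parseval's identity gives $\sum_{i,j}\|\nabla_i\nabla_jV\|_2^2=\|\Delta V\|_2^2\le C/\nu^2$. Finally, $V$ oscillates by at most $C\ell$ on $\bar Q$, and $g$ is a Lipschitz function of $(V,\nabla V)$ on their range. ∎

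**Lemma 4.** *From $g$ to the reward.* We can write $r-r'=-\nu\Delta w+f$ with
$$\|w\|_1+\|\nabla w\|_1+\|f\|_1\le C\|g-g'\|_1 .$$
Consequently $W(r,r')\le C\|g-g'\|_1$.

**Proof.** Put $E=\|g-g'\|_1$, $u=V/V'$ and $\alpha=\langle1,u\rangle>0$. A direct computation gives
$$\nabla_iu(s)=\frac{V(s)}{V'(s+he_i)}\,(g_i-g_i')(s).$$
Hence $\|u-\alpha\|_1\le\sum_i\|\nabla_iu\|_1\le CE$. Let $w=V-\alpha V'=V'(u-\alpha)$. Then $\nabla w=(g-g')V+g'w$, so $\|w\|_1+\|\nabla w\|_1\le CE$.

The function $\alpha V'$ solves (2) with reward $\alpha r'$. Subtracting the two equations gives $r-\alpha r'=-\nu\Delta w+f_0$ with $|f_0|\le C(|w|+|\nabla w|)$. Taking means shows that $|1-\alpha|\le CE$. Set $f=f_0+(\alpha-1)r'$.

If $|\nabla F|\le1$ and $F(0)=0$, then $|F|\le D$, and
$$\langle F,r-r'\rangle=\nu\sum_i\langle\nabla_iF,\nabla_iw\rangle+\langle F,f\rangle\le CE.\qquad∎$$

Because $g$ depends on the random environment, we approximate it by a member of a small deterministic family. Fix a scale $\ell\le\nu$ and put $\omega=\ell/\nu$. Let $z_Q$ be a point of $\omega\mathbb Z^D$ nearest to the value of $g$ at the corner of $Q$, and let $t_Q=\omega(1+\lceil o_Q/\omega\rceil)$. The list $(z_Q,t_Q)_{Q\in\mathcal Q_\ell}$ is the *profile* of $r$. By Lemma 3, for a constant $K$,
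$$|g-z_Q|\le t_Q\ \text{on }\bar Q,\qquad \max(\omega,o_Q)\le t_Q,\qquad |z_Q|\le K,\qquad \operatorname{avg}_Qt_Q^2\le C\omega^2 .\tag{4}$$

**Lemma 5.** *Counting profiles.* For given $\sigma$ and $\ell$, at most $\exp(C\ell^{-D})$ profiles arise from all environments and rewards of a regime.

**Proof.** Order the cubes so that consecutive ones share a face. For consecutive $Q,Q'$, the sets $\bar Q$ and $\bar Q'$ meet, so $|z_Q-z_{Q'}|\le t_Q+t_{Q'}$. A profile is determined by its first $z_Q$, the increments of $z_Q/\omega$, and the numbers $t_Q/\omega$. The first $z_Q$ has at most $(C/\ell)^D$ possible values. The remaining data form an integer vector of length $m\le C\ell^{-D}$ and $\ell^1$ norm at most $m'\le C\ell^{-D}$. There are at most $2^m\binom{m+m'}m$ such vectors. ∎

Let $t_0=1/(16D)$. Take $|z|\le K$, $0<t\le t_0$ and $v\in\{\pm e_1,\dots,\pm e_D\}$. Call a state $s$ a *$(z,t,v)$-test* if both of the following hold for every $y\in\mathbb R^D$:

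- **(T1)** If $|y-z|\le t$, then action 1 is the only maximizer of $\theta(s,a)\cdot(1,y)$.
- **(T2)** If action 1 is a maximizer of $\theta(s,a)\cdot(1,y)$, then $v\cdot(y-z)\le\frac12|y-z|+3t$.

**Lemma 6.** *Frequency of tests.* In a generic environment, each state is a $(z,t,v)$-test with probability at least $ct$. Such events at distinct states are independent.

**Proof.** Let $\zeta=1/(16D(K+1))$. Consider the event that $s$ is redrawn, that $\theta(s,1)$ is within $\zeta$ of $(\frac34,\frac12\operatorname{sign}z)$, and that $\theta(s,2)-\theta(s,1)=\zeta(\xi_0,\xi)$ with
$$|\xi-v|_1\le\tfrac12,\qquad \xi_0+\xi\cdot z\in[-3t,-2t].$$
All these parameters lie in $\Theta$, so the event has probability at least $ct$.

Suppose $|y-z|\le t$. For $a\ge3$ we have $\theta(s,a)\in\frac12\Theta$, so $(\frac12\operatorname{sign}z-b(s,a))\cdot z\ge0$. Action 1 therefore beats action $a$ by at least $\frac14-\zeta(1+|y|_1)-Dt\ge\frac18$. It beats action 2 by at least $\zeta(2t-\frac32t)>0$. This proves (T1).

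If action 1 is a maximizer at $y$, comparison with action 2 gives $\xi\cdot(y-z)\le3t$. This implies (T2). ∎

Let $\varphi(\ell)=\ell^{2-D}$ for $D\ge3$, and $\varphi(\ell)=\log(e/\ell)$ for $D=2$. Let $\operatorname{hit}(Z)$ be the probability that one trajectory visits $Z$.

**Lemma 7.** *Hitting probabilities.* Let $\sigma=h$ and $Z\subset Q\in\mathcal Q_\ell$. In every environment and for every policy:

(a) $\operatorname{hit}(Z)\le C\min\{1/\varphi(\ell),\ |Z|h^{D-2}\}$.

(b) Divide $Q$ into $M$ dyadic subcubes of side $\rho$. If $Z$ has at most one point in each and $|Z|\ge cM$, then $\operatorname{hit}(Z)\ge c/(\varphi(\ell)+\varphi(h)/M)$.

**Proof.** For $f\ge0$, we have $\langle\mu,f\rangle=(1-\gamma)\,\mathbb E\sum_tf(s_t)$, where the sum runs over one trajectory. The Markov property at the first visit to $Z$ gives
$$\operatorname{hit}(Z)\min_ZGf\le\langle\mu,f\rangle,\qquad \langle\mu,1_Z\rangle\le\operatorname{hit}(Z)\,\|G1_Z\|_\infty .\tag{5}$$

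(a) The expected number of visits to $Z$ is $\langle\mu,1_Z\rangle/(1-\gamma)\le C|Z|h^{D-2}$. For the other bound, take $y\in Q$ and $f=p_T(\cdot-y)$ with $T=(D\ell/c_0)^2$. Then $R_\lambda f=\int_0^\infty e^{-\lambda t}p_{t+T}(\cdot-y)\,dt$. By Lemma 1, this is at most $C\varphi(\ell)$ everywhere and at least $c\varphi(\ell)$ on $Q$. Lemma 2(b) with $\varepsilon=1$ gives $Gf\ge c\varphi(\ell)$ on $Q$. Now use (5) and $\mu\le C$.

(b) We have $N H_t1_Z(x)=\sum_{y\in Z}p_t(x-y)$. For $t\le\ell^2$, Lemma 1(c) bounds this by $C(\rho^{-D}+(t+h^2)^{-D/2})$. For $t>\ell^2$, Lemma 1(a) bounds it by $CM(1+t^{-D/2})$. Integrate against $e^{-2t}$, using $\ell^2\rho^{-D}\le M\varphi(\ell)$. By Lemma 2(a),
$$N\|G1_Z\|_\infty\le C\big(M\varphi(\ell)+\varphi(h)\big).$$
Since $N\langle\mu,1_Z\rangle\ge cM$, the claim follows from (5). ∎

**Proof of the upper bound.** We show that, with high probability, for all $r$ and $n$,
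$$\mathbb E\sup_{r'\in\mathcal F_n(r)}\|g-g'\|_1\le C\delta_n^+ .\tag{6}$$
Lemma 4 and the triangle inequality then give part 1. Put $\delta_*=N^{-1/(D+1)}$. Only scales $\ell\ge\delta_*$ are used, and here $\omega=\ell$.

*Step 1: most cubes contain many well-spread tests.* Let $\rho$ be the largest scale with $N\rho^D\ell\le1$. Then $h\le\rho\le\ell$. A cube of side $\ell$ has $M=(\ell/\rho)^D\ge N\ell^{D+1}$ subcubes of side $\rho$, each with at least $2^{-D}/\ell$ states.

Fix a profile and a cube with $t_Q\le t_0$. Since $t_Q\ge\ell$, Lemma 6 shows that each subcube contains a $(z_Q,t_Q,v)$-test with probability at least a constant $c_1$. Call the cube *deficient* if, for some $v$, fewer than $c_1M/2$ subcubes contain one. By Chernoff's bound this has probability at most $2De^{-c_1M/8}$, independently over cubes.

Take a union bound over sets of cubes and, using Lemma 5, over profiles. Some profile has $j$ or more deficient cubes with probability at most $\exp(C\ell^{-D}-c_1Mj/8)$. Choose $j=C(\ell^{-D}+N^{1/3})/M$ with $C$ large, and sum over the at most $1+\log_2N$ scales. With high probability, at every scale and for every profile, the fraction of deficient cubes is at most
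$$C(\delta_*/\ell)^{D+1}+CN^{-2/3}/\ell .\tag{7}$$
Fix such an environment, a reward $r$, and its profiles.

*Step 2: visited tests locate $g'$.* Call $Q$ *resolved* if $t_Q>t_0$, or if for each $v$ the trajectories visit a $(z_Q,t_Q,v)$-test in $Q$. We claim that on a resolved cube every feasible $r'$ satisfies
$$|g-g'|\le C(t_Q+t_Q').\tag{8}$$
If $t_Q>t_0$, this holds because $g$ and $g'$ are bounded. Otherwise fix $x\in Q$, put $y=g'(x)-z_Q$, and choose $v$ with $v\cdot y=|y|$. Let $s\in Q$ be a visited test for $v$. By (T1) the expert took action 1 at $s$, so action 1 is optimal there for $r'$. Since $|g'(s)-g'(x)|\le t_Q'$, (T2) gives
$$|y|-t_Q'\le\tfrac12(|y|+t_Q')+3t_Q .$$
Thus $|y|\le6t_Q+3t_Q'$, which proves (8).

*Step 3: summing over scales.* Let $u_\ell$ be the fraction of unresolved cubes at scale $\ell$. It does not depend on $r'$. For each state, apply (8) on the smallest resolved cube that contains it. Either that cube has the smallest scale in use, which is below $2\delta_*$, or the state lies in an unresolved cube of half its side. If no resolved cube contains the state, then $u_1=1$ and we use $|g-g'|\le C$. By the Cauchy–Schwarz inequality and (4),
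$$\sup_{r'\in\mathcal F_n(r)}\|g-g'\|_1\le C\delta_*+C\sum_{\ell\ge\delta_*}\ell\sqrt{u_\ell}.$$

Consider a cube with $t_Q\le t_0$ that is not deficient. For each $v$, choose one test from every subcube that has one. By Lemma 7(b), the cube is unresolved with probability at most $2De^{-nq_\ell}$, where
$$q_\ell=c\min\{1/\varphi(\ell),\ N\ell^{D+1}/\varphi(h)\}.$$
So $\mathbb Eu_\ell$ is at most (7) plus $2De^{-nq_\ell}$. Because $D\ge2$, we have $\sum_\ell\ell(\delta_*/\ell)^{(D+1)/2}\le C\delta_*$ and $\sum_\ell\sqrt\ell\,N^{-1/3}\le C\delta_*$. By Jensen's inequality, the left side of (6) is at most
$$C\delta_*+C\sum_\ell\ell\,e^{-nq_\ell/2}.$$

If $D\ge3$, then $nq_\ell\ge c\ell/\delta_n^+$ whenever $\ell\ge\delta_n^+$. The sum is therefore at most $C\delta_n^+$.

If $D=2$, the sum is at most
$$\sum_{j\ge0}2^{-j}e^{-cn/(1+j)}+\sum_\ell\ell\,e^{-cnN\ell^3/\log N}\le Ce^{-c\sqrt n}+C\Big(\frac{\log N}{nN}\Big)^{1/3}.$$
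The last term is at most $CN^{-1/3}$ if $n\ge\log N$. Otherwise it is at most $CN^{-1/4}\le Ce^{-n/4}$. This proves (6). ∎

**Lemma 8.** *A hard family.* Let $\sigma=h$, fix any environment, and let $\ell$ be a scale with $8h\le\ell\le c$. There exist a set $Z$ with $|Z|\le CN\ell$, rewards $r_\alpha\in\mathcal R_B$ indexed by $\alpha\in\{\pm1\}^{\mathcal Q_\ell}$, and functions $\psi_Q$ with the following properties.

(a) Both $\psi_Q$ and $\nabla\psi_Q$ vanish outside $Q$, with $0\le\psi_Q\le1$ and $|\nabla\psi_Q|\le C/\ell$.

(b) If $\alpha$ and $\alpha'$ differ only at $Q$, then their expert policies agree outside $Z\cap Q$, and $|\langle\psi_Q,r_\alpha-r_{\alpha'}\rangle|\ge c\ell^D$.

**Proof.** Take a smooth $\psi$ with values in $[0,1]$, supported in $[\frac14,\frac34]^D$ and equal to 1 on $[\frac38,\frac58]^D$. Let $\psi_Q$ be its rescaling to $Q$. Then (a) holds, $\Delta\psi_Q$ is supported in $Q$, $|\Delta\psi_Q|\le C/\ell^2$, and $\sum_i\|\nabla_i\psi_Q\|_2^2\ge c\ell^{D-2}$.

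For a small constant $\varepsilon$, and $(\beta_0,\beta_i,\beta_i')$ uniform in $[-1,1]^{2D+1}$, define
$$\bar V=1+\varepsilon\Big(\beta_0+\sum_i\big(\beta_i\cos2\pi x_i+\beta_i'\sin2\pi x_i\big)\Big),\qquad V_\alpha=\bar V+\varepsilon\ell^2\sum_Q\alpha_Q\psi_Q .$$
Write $\bar U=(\bar V,\nabla\bar V)$ and $U_\alpha=(V_\alpha,\nabla V_\alpha)$. Then $|U_\alpha-\bar U|_1\le C_1\varepsilon\ell$. Let $Z$ be the set of states at which some nonzero difference $\xi=\theta(s,a)-\theta(s,a')$ satisfies $|\xi\cdot\bar U(s)|\le C_1\varepsilon\ell|\xi|$.

The quantity $\xi\cdot\bar U(s)$ is affine in the random coefficients. The weight of $\beta_0$ is $\varepsilon\xi_0$. The pair of weights of $(\beta_i,\beta_i')$ has Euclidean length
$$\varepsilon\,\big|\xi_0+\xi_i(e^{2\pi\mathrm ih}-1)/h\big|\ge\varepsilon(4|\xi_i|-|\xi_0|).$$
Some weight therefore has size at least $\varepsilon|\xi|$, so $\mathbb P(s\in Z)\le C\ell$. Fix coefficients for which $|Z|\le CN\ell$.

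Define $\tilde r_\alpha=(2-\Delta)V_\alpha-\max_a\theta\cdot U_\alpha$. It equals $2-\max_ak+O(\varepsilon)$, so it takes values in $[0.9,3.1]$ for small $\varepsilon$. Hence $r_\alpha=\Phi(\tilde r_\alpha)\in\mathcal R_B$. By uniqueness in (2), $V_\alpha$ is the optimal value function of $\tilde r_\alpha$.

Outside $Z$, the ranking of the actions does not depend on $\alpha$. Flipping $\alpha_Q$ changes $U_\alpha$ only in $Q$, which proves the claim about policies. The flip changes $\tilde r_\alpha$ by $\pm2\varepsilon\ell^2\Delta\psi_Q+O(\varepsilon\ell)1_Q$. So $\langle\psi_Q,\tilde r_\alpha\rangle$ changes by at least $c\varepsilon\ell^D-C\varepsilon\ell^{D+1}$, while $\langle1,\tilde r_\alpha\rangle$ changes by $O(\varepsilon\ell^{D+1})$. For $\ell\le c$ this proves (b). ∎

**Proof of the lower bound.** We use Assouad's argument [22]. Testing against signed sums of the $\psi_Q$ gives
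$$W(\hat r,r_\alpha)\ge c\ell\sum_Q|\langle\psi_Q,\hat r-r_\alpha\rangle|,\qquad \|\hat r-r_\alpha\|_1\ge\sum_Q|\langle\psi_Q,\hat r-r_\alpha\rangle| .$$
At least half of the cubes satisfy $|Z\cap Q|\le CN\ell^{D+1}$. Suppose that for each of them, under every $\alpha$, all $n$ trajectories avoid $Z\cap Q$ with probability at least $p$. If $\alpha$ and $\alpha'$ differ only at such a cube, the two laws of the data coincide on the avoidance event. Hence
$$\mathbb E_\alpha|\langle\psi_Q,\hat r-r_\alpha\rangle|+\mathbb E_{\alpha'}|\langle\psi_Q,\hat r-r_{\alpha'}\rangle|\ge cp\,\ell^D .$$
Summing over these cubes and averaging over $\alpha$ gives
$$\max_\alpha\mathbb E\,W(\hat r,r_\alpha)\ge cp\,\ell,\qquad \max_\alpha\mathbb E\|\hat r-r_\alpha\|_1\ge cp .\tag{9}$$

Let $D\ge3$, and let $\delta$ be the largest of the three terms of $\delta_n^-$. Take the largest scale $\ell\le c_2\delta$, with $c_2$ small. Since $\delta\ge h^{D/(D+1)}$, we have $\ell\ge8h$ for large $L$. There are three cases.

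- If $\delta=\delta_*$, then $|Z\cap Q|<1$, so $p=1$.
- If $\delta=(nN^{2/D})^{-1/(D+1)}$, Lemma 7(a) gives $n\operatorname{hit}(Z\cap Q)\le CnN^{2/D}\ell^{D+1}\le\frac12$.
- If $\delta=n^{-1/(D-2)}$, Lemma 7(a) gives $n\operatorname{hit}(Z\cap Q)\le Cn\ell^{D-2}\le\frac12$.

In each case $p\ge\frac12$, and (9) proves the claim.

For $D=2$, the first case gives the bound $cN^{-1/3}$ for every $n$. Let $C_2$ be a large constant. If $e^{-C_2\sqrt n}<8h$, that bound already suffices. Otherwise take the largest scale $\ell\le e^{-C_2\sqrt n}$. Lemma 7(a) gives $\operatorname{hit}(Q)\le1/(2\sqrt n)$, so $p\ge e^{-\sqrt n}$. Now (9) gives $ce^{-C\sqrt n}$. ∎

### Proof of Theorem 2

In a target environment, let $\pi$ and $\pi'$ be optimal for $r$ and $r'$. The regret is $\langle\mu_\pi-\mu_{\pi'},r\rangle\le\langle\mu_\pi-\mu_{\pi'},r-r'\rangle$. Therefore
$$\operatorname{Reg}(r,r')\le2\sup_\mu|\langle\mu,r-r'\rangle|,\tag{10}$$
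where $\mu$ ranges over all target environments and policies.

**Part 1, upper bound.** By Lemmas 1(a) and 2(d), for $t\le1$,
$$\|\nabla H_t\mu-\nabla H_{2t}\mu\|_\infty=\|\nabla H_t(\mu-H_t\mu)\|_\infty\le C .$$
Also $\|\nabla H_t\mu\|_\infty\le C$ for $t\ge1$. Summing over doublings gives $\|\nabla H_t\mu\|_\infty\le C\log(2/t)$ for $t\le1$. Splitting $\mu=(\mu-H_t\mu)+H_t\mu$ gives
$$|\langle\mu,r-r'\rangle|\le C\sqrt t+CW\log(2/t).$$
Take $t=\min(W^2,1)$.

**Part 1, lower bound.** Let $V,V',g,g'$ be computed in the environment $\theta\equiv0$. At each state choose $v\in\{\pm e_i\}$ with $v\cdot(g-g')=-|g-g'|$. For a small constant $\zeta$, define a target environment with two actions by
$$\theta(s,1)=0,\qquad\theta(s,2)=\zeta\,(-v\cdot g'(s),\ v).$$
Then $\theta(s,2)\cdot(V',\nabla V')=0$ and $\theta(s,2)\cdot(V,\nabla V)=-\zeta V|g-g'|\le0$. So $V$ and $V'$ still solve (2) in the target, and the policy that always takes action 2 is optimal for $r'$. For this policy, $\mathcal LV-r=\zeta V|g-g'|$. By Lemmas 2(d), 3 and 4, its regret under $r$ is
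$$\langle\mu,\zeta V|g-g'|\rangle\ge c\|g-g'\|_1\ge cW .$$

**Part 2.** Take $w$ and $f$ from Lemma 4 in the source environment. For any target environment and policy, $\mathcal L^*\mu=1$ gives
$$\langle\mu,r-r'\rangle=\langle1,w\rangle+\langle\mu,\ b\cdot\nabla w-(2-k)w+f\rangle .$$
Since $\mu\le C$, inequality (10) yields
$$\operatorname{Reg}(r,r')\le C\|g-g'\|_1 .\tag{11}$$
Now apply (6).

**Part 3.** Find a function $\hat V$ that satisfies the following linear constraints:

- the bounds on $\hat V$, $\nabla\hat V$ and $\Delta\hat V$ stated in Lemma 3;
- $(2-\Delta)\hat V(s)\ge\theta(s,a)\cdot(\hat V,\nabla\hat V)(s)$ for all $s$ and $a$;
- each demonstrated action maximizes $\theta(s,a)\cdot(\hat V,\nabla\hat V)(s)$ at its state.

The true value function is a solution. Define $\tilde r$ from $\hat V$ by (2). Then $0\le\tilde r\le C$. For an optimal policy, $c\le\langle1,\hat V\rangle=\langle\mu,\tilde r\rangle\le C\langle1,\tilde r\rangle$. So $\hat r=\Phi(\tilde r)$ lies in $\mathcal R_{B'}$ for a constant $B'\ge B$, and it explains the demonstrations. Apply (6), (11) and Lemma 4 with $B'$ in place of $B$. ∎

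### Proof of Theorem 3

Let $\operatorname{Ham}(\pi,\pi')$ be the fraction of states of $\mathbb T$ at which two policies differ.

**Lemma 9.** *Close policies have close rewards.* In either regime, with probability at least $1-\exp(-2N^{1/3})$, a generic environment satisfies
$$\|g-g'\|_1\le C\big(\operatorname{Ham}(\pi,\pi')+\sigma^{D/(D+1)}\big)$$
for all rewards $r,r'$ and all deterministic policies $\pi,\pi'$ that are optimal for them.

**Proof.** Let $\ell$ be the largest scale not exceeding $h\sigma^{-1/(D+1)}$. Then $\ell\le\nu$, and both $\omega=\ell/\nu$ and $\ell^{-D}/N$ are at most $C\sigma^{D/(D+1)}$.

Fix two profiles. Put $\Lambda_Q=|z_Q'-z_Q|$ and choose $v_Q$ with $v_Q\cdot(z_Q'-z_Q)=\Lambda_Q$. Let $m_Q=\min(t_0,\Lambda_Q/10)$ if this number is at least $\max(t_Q,t_Q')$, and let $m_Q=0$ otherwise. Since $\Lambda_Q\le2K$, rewards with these profiles satisfy in both cases
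$$|g-g'|\le C(m_Q+t_Q+t_Q')\quad\text{on }Q.\tag{12}$$

Let $Y$ count the states that lie in a cube with $m_Q>0$ and are $(z_Q,m_Q,v_Q)$-tests. At such a state, $\pi$ takes action 1 by (T1). Moreover, since $\Lambda_Q\ge10m_Q$,
$$v_Q\cdot(g'-z_Q)\ge\Lambda_Q-m_Q>\tfrac12(\Lambda_Q+m_Q)+3m_Q\ge\tfrac12|g'-z_Q|+3m_Q .$$
By (T2), $\pi'$ does not take action 1. Hence $Y\le N\operatorname{Ham}(\pi,\pi')$.

By Lemma 6, $Y$ is a sum of independent indicators with $\mathbb EY\ge cN\operatorname{avg}_Qm_Q$. Such a sum satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$, so $\mathbb P(Y\le\frac12\mathbb EY-x)\le e^{-x}$. Take $x=C\ell^{-D}+2N^{1/3}$ and use Lemma 5 to sum over pairs of profiles. With the stated probability, for all rewards and optimal policies,
$$\operatorname{avg}_Qm_Q\le C\big(\operatorname{Ham}(\pi,\pi')+\ell^{-D}/N+N^{-2/3}\big).$$
Since $N^{-2/3}\le\sigma^{D/(D+1)}$, the lemma follows from (12) and (4). ∎

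**Proof of the theorem.** The policies $\pi_r$ and $\pi_{\hat r}$ are both within $\eta$ of the data, so they are within $2\eta$ of each other. The upper bound follows from Lemma 9, Lemma 4 and (11).

If $\eta\le\delta_*$, the lower bound is Theorem 1 with $n=\infty$. Otherwise use Lemma 8 at the largest scale $\ell\le c\eta$, with $c$ so small that $|Z|\le\eta N$. The adversary writes action 1 at every state of $Z$. The data then do not depend on $\alpha$, so (9) holds with $p=1$. ∎

### Proof of Theorem 4

**Part 1.** The upper bound is Theorem 1 with $n=\infty$. An estimator that returns a feasible reward has error at most the diameter of the feasible set, in either metric. Both lower bounds therefore follow from (9) with $\ell$ the largest scale below $c_2\delta_*$, for which $p=1$.

**Part 2.** The upper bound follows from Lemmas 9 and 4 in regime (II), with $\pi=\pi'$.

For the lower bound, put $F(x)=\cos2\pi x_1$. Consider the states $x$ whose coordinates are multiples of $4h$ and which satisfy $F(x)\ge\frac56$. Let $X$ consist of those for which:

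- at $x$ and at each $x-he_i$, we have $k(\cdot,1)\ge\frac34$ and $k(\cdot,2)\le\frac12$;
- $b_i(x,1)\ge\frac12$ and $b_i(x-he_i,1)\le-\frac12$ for each $i$.

These events are independent over $x$, and each has probability at least $c$. So $|X|\ge cN$ with probability at least $1-e^{-cN}$.

Let $w=\varepsilon\sigma h\,1_X$ for a small constant $\varepsilon$. Define $\tilde r$ and $\tilde r'$ by (2) from the value functions $1$ and $1+w$. The pair $(w,\nabla w)$ has size at most $\varepsilon$, and it vanishes except at the states $x$ and $x-he_i$ with $x\in X$. At those states action 1 wins by at least $\frac14$ under the constant value function. For small $\varepsilon$, the two rewards therefore have the same optimal actions everywhere. For the common expert policy,
$$\tilde r=2-\max_ak\in[1,3],\qquad\tilde r'-\tilde r=\mathcal Lw .$$
Since $\nu|\Delta w|\le2D\varepsilon$, we have $|\mathcal Lw|\le C\varepsilon$. So $\Phi(\tilde r)$ and $\Phi(\tilde r')$ both lie in $\mathcal R_B^+$.

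Let $\tilde F=F-\langle F,\Phi(\tilde r)\rangle$. Since $\Phi(\tilde r)\ge\frac13$ and $\langle1,F\rangle=0$, we have $\langle1-F,\Phi(\tilde r)\rangle\ge\frac13$. Hence $\tilde F\ge\frac16$ on $X$. Summation by parts, together with $|\nabla\tilde F|+|\Delta\tilde F|\le C$, gives
$$\langle\tilde F,\mathcal Lw\rangle=\frac{\varepsilon\sigma}N\sum_{x\in X}\Big[\tilde F(x)\sum_i\big(b_i(x,1)-b_i(x-he_i,1)\big)+O(h)\Big]\ge c\sigma .$$
Finally, $\langle\tilde F,\tilde r\rangle=0$ and $|\nabla\tilde F|\le2\pi$. By (1),
$$W\big(\Phi(\tilde r),\Phi(\tilde r')\big)\ge\frac{\langle\tilde F,\mathcal Lw\rangle}{2\pi\langle1,\tilde r'\rangle}\ge c\sigma .\qquad∎$$
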